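# A Short Convergence Proof for Learning Rationality in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the active-set algorithm of Clarke, Dragotto, Fernández Fisac, and Stellato drives the gradient of its smoothed loss to zero. The proof consists of two telescoping sums, one for the smoothed loss and one for the *cube* of its gradient norm. It needs no second derivatives, no martingale convergence theorem, and no analysis of threshold crossings. A single inequality yields both convergence in expectation and almost-sure convergence. We also make explicit a derivative bound on which the original analysis relies, and show by example that it cannot be dropped.

## I. Introduction

A regulator who wants to influence self-interested agents must first understand what they optimize. Their objectives and constraints are usually hidden, while the equilibria they reach can be recorded. For potential games with a convex quadratic potential, Clarke et al. [1] proposed an algorithm that fits the hidden *rationality parameters* to such records. Their main result [1, Theorem V.1] states that, with step sizes $\eta_t=t^{-3/4}$, the estimates $\theta_T$ satisfy

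$$\lim_{T\to\infty}\mathbf E\,\|\nabla g(\theta_T)\|=0, \tag{1}$$

where $g$ is the loss averaged over a small ball.

However, (1) concerns the last iterate, and the usual descent estimate only gives small gradients along a subsequence. The difficulty is to exclude oscillations. In [1], this is left to a general theorem on stochastic gradient descent (SGD).

In this paper, we exclude oscillations with the tangent inequality $u^3-v^3\le 3u^2(u-v)$ for $u,v\ge0$. It shows that, in one iteration, the cubed gradient norm can fall by at most a constant times the very term that the descent estimate proves summable. Our contributions are the following.

1. We prove (1) without invoking any convergence result for SGD (Theorem V.1). The same lines give almost-sure convergence and cover all step sizes with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
2. We derive the required regularity of the loss and of $g$ from first derivatives alone, including across changes of the active set.
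3. We show that the gradient bound used in [1] requires control of more than the quadratic term of the potential, and that (1) can fail otherwise (Section VI).

## II. Related work

### A. Stochastic methods

The analysis in [1] bounds the gradient and Hessian of the loss on each active set, averages these bounds, and cites an SGD theorem. The classical such theorem is due to Bertsekas and Tsitsiklis [2, Proposition 3].

The simplest alternatives we know are those of Orabona [3], for almost-sure convergence, and Li and Milzarek [4], who also treat convergence in expectation. Both start from the standard descent estimate, as we do. They then argue by contradiction, studying the stretches over which the gradient norm travels between two thresholds. For bounded steps, this part is a lemma on sequences that goes back to Alber, Iusem, and Solodov [5]; see also [6]. Recent analyses still use a separate lemma of this kind [7]. Bottou, Curtis, and Nocedal [8] instead track the squared gradient norm, but assume that it has a Lipschitz derivative.

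In contrast, we replace the crossing argument by the one-line inequality (9), with no extra smoothness. The theorems in [2]–[4] allow unbounded noise, which does not arise here.

### B. Barbălat's lemma

Our use of the cube comes from control theory. Tao [9] proved directly that $f(t)\to0$ whenever $f\in L^2$ and $f'\in L^\infty$, by integrating $f^2f'$. Farkas and Wegner [10] give other direct and quantitative forms of Barbălat's lemma. We apply a discrete, one-sided version of Tao's device to each sample path.

### C. Smoothing and sensitivity

It is well known that averaging a Lipschitz function over a ball produces a Lipschitz gradient [11], and this fact has been applied to equilibrium-constrained problems [12]. Lipschitz continuity of continuous selections of smooth functions is also classical [13], [14]. We include short proofs of the versions we need.

## III. Problem formulation

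We work in the setting of [1]. The parameters $\theta$ range over a closed convex set $\Theta\subseteq\mathbf R^p$. The data are $K$ observed strategy profiles $\bar x^k$, each with its own context, which we absorb into the index $k$. Norms are Euclidean for vectors and spectral for matrices.

**Definition III.1** (Quadratic potential game). In context $k$, the Nash equilibria are the solutions of

$$\text{minimize}\quad \tfrac12x^TR_k(\theta)x+c_k(\theta)^Tx\qquad\text{subject to}\quad A_k(\theta)x\le b_k(\theta). \tag{2}$$

For $\theta\in\Theta$, the problem is feasible and $R_k(\theta)\succeq0$. The coefficients are continuously differentiable near $\Theta$, as implicit differentiation requires.

A profile $x$ solves (2) exactly when it belongs to a Karush–Kuhn–Tucker (KKT) pair $y=(x,\lambda)$, *i.e.*,

$$R_kx+c_k+A_k^T\lambda=0,\qquad 0\le b_k-A_kx\ \perp\ \lambda\ge0.$$

**Definition III.2** (Compatible active set). Let $Z$ be a set of constraint indices, with complement $Y$. In context $k$, we call $Z$ *compatible* with $\theta$ if, at some KKT pair for $\theta$, all constraints in $Z$ are tight and $\lambda_Y=0$.

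The loss on datapoint $k$ is $\ell_k(\theta)=\|x^k(\theta)-\bar x^k\|^2$, where $x^k(\theta)$ solves (2). Proposition V.1 shows that this solution is unique under our assumptions.

## IV. The method

This section recalls the algorithm of [1].

### A. Implicit differentiation

Fixing $Z$ turns the KKT equalities into the linear system

$$F_{k,Z}(y,\theta)=S_{k,Z}(\theta)\,y+\begin{bmatrix}c_k\\ (b_k)_Z\\0\end{bmatrix}=0,\qquad S_{k,Z}=\begin{bmatrix}R_k&A_k^T\\-(A_k)_Z&0\\0&I_Y\end{bmatrix}.$$

On the open set where $S_{k,Z}$ is invertible, the solution $y_{k,Z}=(x_{k,Z},\lambda_{k,Z})$ is continuously differentiable in $\theta$. So is $\ell_{k,Z}=\|x_{k,Z}-\bar x^k\|^2$. Write $J_{k,Z}(\theta)$ for the partial Jacobian $\partial_\theta F_{k,Z}$ at $(y_{k,Z}(\theta),\theta)$. The chain rule gives

$$\nabla\ell_{k,Z}=-2\,J_{k,Z}^T\,S_{k,Z}^{-T}\begin{bmatrix}x_{k,Z}-\bar x^k\\0\end{bmatrix}. \tag{3}$$

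### B. The algorithm

Fix $\epsilon>0$. At iteration $t=1,2,\dots$, the algorithm performs three steps.

1. Draw $k_t$ uniformly from $\{1,\dots,K\}$ and $U_t$ uniformly from the ball $B_\epsilon(0)$, independently of each other and of the past.
2. Solve (2) in context $k_t$ at $\theta_t+U_t$, and select a compatible set $Z_t$.
3. Set $\theta_{t+1}=\theta_t-\eta_tG_t$, where $G_t=\nabla\ell_{k_t,Z_t}(\theta_t+U_t)$.

When a tight constraint has a zero multiplier, Rule 1 of [1] assigns it to $Z_t$ or its complement at random. Every outcome is compatible, and the choice plays no role below.

The update has no projection. For it and $\nabla g(\theta_t)$ to be defined, the iterates must lie in the convex set $\Theta_\epsilon=\{\theta: B_\epsilon(\theta)\subseteq\Theta\}$. We assume this throughout, as [1] does implicitly. It is automatic when $\Theta=\mathbf R^p$.

## V. Convergence analysis

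We first state the assumptions, then establish the regularity of the loss and its average, and finally prove convergence.

**Assumption 1** (Constraints).

1. The feasible sets of (2) are bounded uniformly in $\theta\in\Theta$. We fix $\rho$ such that $\|x-\bar x^k\|\le\rho$ for every $k$ and every feasible $x$.
2. For almost every $\theta\in\Theta$ and every $k$, no KKT pair has a tight constraint with a zero multiplier.

**Assumption 2** (Derivatives). There are constants $L_0,L_3>0$ such that, for every $k$, every $\theta\in\Theta$, and every $Z$ compatible with $\theta$,

1. $S_{k,Z}(\theta)$ is invertible and $\|S_{k,Z}(\theta)^{-1}\|\le L_0$, and
2. $\|J_{k,Z}(\theta)\|\le L_3$.

By (3), whenever $Z$ is compatible with $\theta$,

$$\|\nabla\ell_{k,Z}(\theta)\|\le L:=2L_0L_3\rho. \tag{4}$$

Assumptions 1 and 2.1 follow from the hypotheses of [1]. In place of Assumption 2.2, that paper lists only a bound on $\partial_\theta R_k$, and the gradient formula in its analysis omits the factor $J_{k,Z}$. Its proof nevertheless begins by asserting a bound of the form (4). We use Assumption 2.2 only to obtain (4), so our proof covers every instance in which that assertion holds. Section VI shows that bounding $\partial_\theta R_k$ alone is not enough.

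**Proposition V.1.** *Under Assumptions 1 and 2, each $\ell_k$ is well defined and $L$-Lipschitz on $\Theta$. At almost every $\theta$, exactly one set $Z$ is compatible, and $\ell_k$ is differentiable with $\nabla\ell_k(\theta)=\nabla\ell_{k,Z}(\theta)$.*

*Proof.* We drop the index $k$. Problem (2) has a solution by compactness. By convexity, a multiplier $\lambda$ for one solution is a multiplier for all of them. All solutions therefore satisfy the nonsingular system $F_Z=0$ with $Z=\{z:\lambda_z>0\}$. Hence the solution is unique, and $\ell(\theta)=\ell_Z(\theta)$ for every compatible $Z$.

Compatibility is preserved under limits. Indeed, suppose that $Z$ is compatible with points $\theta^j\to\theta$. The inequality $\|S_Z(\theta^j)v\|\ge\|v\|/L_0$ passes to the limit, so $S_Z(\theta)$ is invertible. Thus $y_Z(\theta^j)\to y_Z(\theta)$, and the KKT conditions pass to the limit as well.

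There are finitely many sets $Z$. So, for $\theta'\in\Theta$ close enough to $\theta$, any $Z$ compatible with $\theta'$ is also compatible with $\theta$, and

$$\ell(\theta')-\ell(\theta)=\ell_Z(\theta')-\ell_Z(\theta)=\nabla\ell_Z(\theta)^T(\theta'-\theta)+o(\|\theta'-\theta\|). \tag{5}$$

By (4) and (5), the restriction of $\ell$ to any segment, parametrized by length, is continuous with all Dini derivatives in $[-L,L]$. The mean value inequality shows that $\ell$ is $L$-Lipschitz. By Assumption 1.2, at almost every $\theta$ the only compatible set is the set of tight constraints, and there (5) identifies the gradient. ∎

For $\theta\in\Theta_\epsilon$, define the smoothed loss

$$g(\theta)=\mathbf E\,\ell_k(\theta+U),$$

where $k$ and $U$ are drawn as in the algorithm. Then $0\le g\le\rho^2$. By Proposition V.1, the integrand is almost surely differentiable at $\theta$, with difference quotients bounded by $L$. Dominated convergence gives

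$$\nabla g(\theta)=\mathbf E\,\nabla\ell_k(\theta+U),\qquad\text{and hence}\qquad \mathbf E[G_t\mid\theta_t]=\nabla g(\theta_t). \tag{6}$$

At boundary points, derivatives are taken within $\Theta_\epsilon$. The function called $g$ in [1] is a primitive of a positive multiple of this averaged gradient, so (1) has the same meaning for both functions.

To compare $\nabla g(\theta)$ and $\nabla g(\theta')$, let $r=\min\{\epsilon,\|\theta-\theta'\|/2\}$. If $r<\epsilon$, both averaging balls contain the ball of radius $\epsilon-r$ about the midpoint, and its contributions to (6) cancel. In every case, what remains of each ball is a fraction $1-(1-r/\epsilon)^p\le pr/\epsilon$ of its volume. Therefore

$$\|\nabla g(\theta)-\nabla g(\theta')\|\le 2Lpr/\epsilon\le M\|\theta-\theta'\|,\qquad M:=pL/\epsilon. \tag{7}$$

**Theorem V.1.** *Let Assumptions 1 and 2 hold. Let the deterministic step sizes $\eta_t>0$ satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, for instance $\eta_t=t^{-3/4}$. Then*

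$$\lim_{T\to\infty}\mathbf E\Big[\sup_{t\ge T}\|\nabla g(\theta_t)\|^3\Big]=0.$$

*In particular, $\mathbf E\|\nabla g(\theta_T)\|\to0$, and $\nabla g(\theta_T)\to0$ almost surely.*

*Proof.* Let $a_t=\|\nabla g(\theta_t)\|$. By (4), step $t$ has length at most $L\eta_t$. Integrating $\nabla g$ along the step and using (7),

$$g(\theta_{t+1})\le g(\theta_t)-\eta_t\nabla g(\theta_t)^TG_t+\tfrac12ML^2\eta_t^2.$$

Take expectations, use (6), and sum over $t$. Since $0\le g\le\rho^2$,

$$\mathbf E\sum_{t\ge1}\eta_ta_t^2\le\rho^2+\tfrac12ML^2\sum_{t\ge1}\eta_t^2<\infty. \tag{8}$$

As $\sum_t\eta_t=\infty$, it follows that $\liminf_t a_t=0$ almost surely.

By (7), we have $a_t-a_{t+1}\le ML\eta_t$. Since the cube is convex on $[0,\infty)$,

$$a_t^3-a_{t+1}^3\le3a_t^2(a_t-a_{t+1})\le3ML\,\eta_ta_t^2. \tag{9}$$

Sum (9) from any $s\ge T$ to $N-1$, and let $N\to\infty$ along a subsequence on which $a_N\to0$. Almost surely,

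$$\sup_{s\ge T}a_s^3\le3ML\sum_{t\ge T}\eta_ta_t^2.$$

By (8), the right-hand side tends to zero in expectation and almost surely. Finally, $\mathbf E\,a_T\le(\mathbf E\,a_T^3)^{1/3}\to0$. ∎

## VI. Examples

The proof is now complete. The following examples clarify its relation to [1].

### A. Affine games

Suppose that $A_k$ does not depend on $\theta$. Then column $j$ of $J_{k,Z}$ is

$$\big((\partial_jR_k)x_{k,Z}+\partial_jc_k,\ \ \partial_j(b_k)_Z,\ \ 0\big).$$

For compatible $Z$, the point $x_{k,Z}$ is feasible, hence bounded. Assumption 2.2 therefore holds whenever $R_k$, $c_k$, and $b_k$ have bounded derivatives. This includes the affine games of [1, Proposition V.1]. If $\Theta$ is compact, Assumption 2.2 follows from Assumption 2.1 by continuity, however $A_k$ depends on $\theta$.

### B. A change of active set

Let one agent minimize $x^2/2-\theta x$ over $[0,2]$, with a single observation $\bar x=1$ and $\epsilon<2$. For $\theta<2$, the loss is $\ell(\theta)=(\max\{\theta,0\}-1)^2$. The average of $\ell''$ over $[-\epsilon,\epsilon]$ equals $1$, whereas

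$$g''(0)=\frac{\ell'(\epsilon)-\ell'(-\epsilon)}{2\epsilon}=1-\frac1\epsilon.$$

Averaging the Hessians of the pieces, as in [1], thus misses the jumps of the gradient. Estimate (7) replaces that step.

### C. A game with unbounded sensitivity

Let $\Theta=\mathbf R$, $K=1$, $\bar x=0$, $\epsilon=1$, and $\eta_t=t^{-3/4}$. One agent minimizes $x^2/2-\sqrt{f(\theta)}\,x$ over $[-2,2]$, where $f:\mathbf R\to[1/2,3]$ is smooth. The equilibrium $\sqrt{f(\theta)}$ is interior, so the loss is $f$ and only $Z=\emptyset$ is compatible. Assumptions 1 and 2.1 hold, as does the linear independence constraint qualification, and $\partial_\theta R=0$.

Let $P_1=\{0\}$ and $P_{t+1}=\{v\pm4^t:v\in P_t\}$. These sets consist of multiples of $4$. They are pairwise disjoint, because $\tfrac23 4^t<|v|<\tfrac43 4^t$ for $v\in P_{t+1}$.

For $v\in P_t$, define $f$ on $[v-1,v+1]$ as a zigzag with values in $[1,2]$ and slopes $\pm4^t/\eta_t$, running from $f(v-1)=1$ to $f(v+1)=2$. Round its corners on a set of total length at most $2^{-t}$, and extend $f$ smoothly between the intervals.

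If $\theta_t\in P_t$, then $\theta_{t+1}=\theta_t\pm4^t\in P_{t+1}$ with conditional probability at least $1-2^{-t-1}$. Starting from $\theta_1=0$, we therefore have $\theta_t\in P_t$ for all $t$ with probability at least $1/2$. On that event,

$$g'(\theta_t)=\tfrac12\big(f(\theta_t+1)-f(\theta_t-1)\big)=\tfrac12.$$

Hence $\mathbf E|g'(\theta_T)|\ge1/4$ for every $T$. Assumption 2.2 thus cannot be replaced by a bound on $\partial_\theta R$.

## VII. Conclusions

We proved the convergence theorem of [1] from the gradient bound on which its original analysis rests. Telescoping the smoothed loss shows that $\sum_t\eta_t\|\nabla g(\theta_t)\|^2$ has finite mean. Telescoping the cubed gradient norm shows that the tail of this series controls every later gradient. Convergence in expectation and almost-sure convergence follow together.
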